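# Instance-optimal estimation of $L_2$-norm with an exact error law

Claude

*Autonomous unpublished manuscript*

## Abstract

Adar (2026) gave an unbiased $(1\pm\varepsilon)$-estimator of the collision norm $\|\mu\|_2^2$ that draws $O(1/(\varepsilon\|\mu\|_2)+t_\mu/\varepsilon^2)$ samples in expectation, where $t_\mu=\|\mu\|_3^3/\|\mu\|_2^4-1$, and showed that this cost is optimal for every $\mu$. Unbiasedness makes the mean of the multiplicative error independent of $\mu$. We ask whether its entire law can be independent of $\mu$.

We show that it can, at the same cost: the output of our estimator is exactly $\|\mu\|_2^2$ times a log-logistic variable. The previously available method for an exact error law costs $\Theta(1/(\varepsilon^2\|\mu\|_2^2))$ samples. We also determine the per-instance cost of every law in a two-parameter family, show that a log-normal error is unattainable, and extend the estimator and its lower bound to all integer-order norms.

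## 1 Introduction

The collision norm $\|\mu\|_2^2$ of a discrete distribution $\mu$ can be estimated from far fewer than $1/\|\mu\|_2^2$ samples, because $N$ samples contain $\binom N2$ pairs. Batu and Canonne [BC17] obtain a $(1\pm\varepsilon)$-estimate over an unknown domain from $O(1/(\varepsilon^2\|\mu\|_2))$ samples. Adar [Ada26] reduces the expected cost to
$$O\left(\frac1{\varepsilon\|\mu\|_2}+\frac{t_\mu}{\varepsilon^2}\right),\qquad t_\mu=\frac{\|\mu\|_3^3}{\|\mu\|_2^4}-1,\tag{1}$$
and proves a matching lower bound for every $\mu$. Sharp minimax bounds for all integer orders appear in [Sko26].

The analysis in [Ada26] needs more than accuracy from its estimators. One of them has a multiplicative error $X/\|\mu\|_2^2$ of mean exactly $1$, another has an error with bounded negative moments, and a third bounds moments of both signs. Each guarantee limits how the error depends on $\mu$. We call an estimator *pivotal* if $X/\|\mu\|_2^2$ has the same law for every $\mu$, and ask:

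> Is there a pivotal estimator whose expected cost is (1)?

Sequential procedures with an exactly known error law go back to Stein [Ste45], and Huber [Hub17] gives one for the bias of a coin. Applied to disjoint pairs of samples, Huber's scheme is a pivotal estimator of cost $\Theta(1/(\varepsilon^2\|\mu\|_2^2))$. We know of no earlier pivotal estimator of cost $o(1/\|\mu\|_2^2)$, even for constant $\varepsilon$. The difficulty is that overlapping pairs make the law of the collision count depend on the higher norms of $\mu$.

Two other lines of work are close. Private approximations [FIM+06, IW06] reveal essentially nothing beyond the value being approximated, but they work with explicitly held inputs and allow a negligible error in the output law. Yan et al. [YLC+26] sample exactly from $\mu(i)^d/\|\mu\|_d^d$ using $O_d(1/\|\mu\|_d)$ samples. Their output is a domain element rather than an estimate of the norm.

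We answer the question positively. For integers $a,k\ge1$, let
$$W_{a,k}=(G/G')^{1/k},$$
where $G,G'$ are independent Gamma variables of shape $a$ and rate $1$.

**Theorem 1.1** (Short form of Lemma 4.4). *For all integers $a,k\ge1$ there is an algorithm whose output, on every discrete distribution $\mu$, is distributed exactly as $\|\mu\|_2^2\cdot W_{a,k}$. Its expected sample complexity is*
$$O\big(a\,(k/\|\mu\|_2+k^2t_\mu)\big).$$

For $a=1$ and $k=\Theta(1/\varepsilon)$ the cost is (1), and for every $\mu$ and $z>0$,
$$\Pr[X\le z]=\frac{z^k}{z^k+\|\mu\|_2^{2k}}.$$
Thus $[e^{-u}X,e^uX]$ contains $\|\mu\|_2^2$ with probability exactly $\tanh(ku/2)$. Two distributions with the same norm produce identically distributed outputs, although their sample counts may differ. Knowing the law also lets us remove the bias of many functions of the norm at once.

**Corollary 1.2.** *Let $0<\varepsilon\le1$ and $0<\eta\le1/3$. One run, costing $O(\log(1/\eta))$ times (1), gives unbiased estimates of the Rényi entropy $-\ln\|\mu\|_2^2$ and of $\|\mu\|_2^{2r}$ for every $r\in[-1,1]$. With probability at least $1-\eta$, the first is accurate within $\pm\varepsilon$ and all the others within a $(1\pm\varepsilon)$-factor.*

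This includes the norm $\|\mu\|_2$ itself and the effective support size $1/\|\mu\|_2^2$.

The *optimal cost* of an error law on $\mu$ is the infimum of the expected number of samples on input $\mu$, over all pivotal estimators with that law. The estimator may be tailored to $\mu$, but must be pivotal on all inputs.

**Theorem 1.3.** *For every $\mu$, the optimal cost of $W_{a,k}$ is $\Theta(a(k/\|\mu\|_2+k^2t_\mu))$.*

*Moreover, suppose that $\ln W$ has a log-concave density and $\Pr[|W-1|\le\varepsilon]\ge1-\eta$, where $0<\varepsilon,\eta\le1/3$. Then the optimal cost of $W$ is $\Omega\big(\log(1/\eta)\,(1/(\varepsilon\|\mu\|_2)+t_\mu/\varepsilon^2)\big)$ on every $\mu$.*

**Theorem 1.4.** *For every $\mu$ and $b>0$, the optimal cost of Huber's law $b/G$ is $\Theta(a/\|\mu\|_2^2)$. No pivotal estimator has an error whose positive moments are all finite.*

At accuracy $\varepsilon$ and constant confidence, these theorems give the following table (using $t_\mu\le1/\|\mu\|_2$). Each of the three known sample bounds is the optimal cost of a classical error law.

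| Error law | Optimal cost on every $\mu$ | Same cost as |
|---|---|---|
| Log-normal | unattainable | |
| Inverse Gamma, $a=\Theta(1/\varepsilon^2)$ | $\Theta(1/(\varepsilon^2\Vert\mu\Vert_2^2))$ | [Hub17] |
| Fisher's $F$: $W_{a,1}$, $a=\Theta(1/\varepsilon^2)$ | $\Theta(1/(\varepsilon^2\Vert\mu\Vert_2))$ | [BC17] |
| Log-logistic: $W_{1,k}$, $k=\Theta(1/\varepsilon)$ | $\Theta(1/(\varepsilon\Vert\mu\Vert_2)+t_\mu/\varepsilon^2)$ | [Ada26] |

The method extends to higher-order norms.

**Theorem 1.5.** *Fix an integer $d\ge2$, and let $t_{\mu,d}=\|\mu\|_{2d-1}^{2d-1}/\|\mu\|_d^{2d}-1$. There is an algorithm whose output is distributed as $\|\mu\|_d^d\cdot W_{a,k}$ on every $\mu$, at expected cost $O_d(a(k/\|\mu\|_d+k^2t_{\mu,d}))$. For this error law, the cost is optimal on every $\mu$ up to a factor depending only on $d$.*

We make no attempt to optimize constants. We leave open the optimal dependence on $\eta$ for laws that are not log-concave.

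## 2 Preliminaries

An estimator draws independent samples from a distribution $\mu$ over an unknown countable domain. It may use exact real arithmetic and continuous random variables. On every input it must halt with probability $1$ and output a positive number.

We write $p=\|\mu\|_2^2$ and $t=t_\mu$. For $I\sim\mu$, the variable $\mu(I)$ has mean $p$ and variance $p^2t$.

**Histograms.** The histogram $y$ of a sample sequence records the number $y_i$ of occurrences of each element $i$. Its size is $|y|=\sum_iy_i$, and $e_i$ is the histogram of a single $i$. Sums over $i$ range over the support of $y$. We write $\mathrm E_n$ for expectation over the histogram of $n$ samples from $\mu$, and
$$S(y)=\sum_iy_i(y_i-1).$$

**Variance.** By Hoeffding's formula [Hoe48], a U-statistic of degree $d$ on $N$ independent samples has variance
$$\binom Nd^{-1}\sum_{r=1}^d\binom dr\binom{N-d}{d-r}\sigma_r^2,$$
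where $\sigma_r^2$ is the variance of the conditional expectation of the kernel given $r$ of its arguments. In particular, the collision frequency $U=S/(N(N-1))$ satisfies
$$\mathrm E_N[U]=p,\qquad \frac{\mathrm{Var}[U]}{p^2}\le\frac{4t}N+\frac4{pN^2}.\tag{2}$$

**Waiting times.** Procedure $\mathsf{Wait}(\mathcal C,a)$ flips a coin $\mathcal C$ until its $a$th heads. It returns a sum of independent rate-$1$ exponential variables, one for each flip. Thinning a Poisson process gives the following.

**Lemma 2.1** ([Hub17]). *If $\mathcal C$ has bias $h>0$, then $\mathsf{Wait}(\mathcal C,a)$ makes $a/h$ flips in expectation, and its output is distributed as $G/h$.*

## 3 Non-technical overview

**Upper bound.** Suppose that we have a guess $x$ for $p$, and two coins whose biases are $h$ and $h\cdot(p/x)^k$. The factor $h$ may depend on $\mu$ in any way, since it cancels in the ratio of the two waiting times. That ratio yields $p\cdot W_{a,k}$ exactly. Cancelling an unknown factor between two coins is a familiar device [GŁR17], as is combining two waiting times [Men25]. Our task is to build the coins from few samples.

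The probability that $k$ fixed disjoint pairs all collide is $p^k$. Averaging over all choices of $k$ disjoint pairs gives an unbiased estimate of $p^k$, but this estimate is occasionally much larger than $x^k$. It therefore cannot be scaled into a useful coin, and truncating it introduces a bias.

Instead, we weight each choice of pairs by a function $\Psi_0$ of the samples that it does *not* use. By independence, the expectation becomes exactly $p^k\,\mathrm E[\Psi_0]$. Our main technical lemma constructs a weight for which the weighted average is $O(x^k)$ on *every* histogram. The weight is close to $1$ on typical histograms when $x$ is accurate and the sample is large enough.

A poor guess leaves the output law unchanged, but can make the waiting times very long. We therefore flip each coin once and commit to the guess only if both show heads. The probability of committing cancels the expected waiting time. This lets us simply double the sample size until we commit, without ever estimating $t_\mu$.

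**Lower bound.** The error law determines the divergence between the outputs on any two inputs, and the samples must supply at least that divergence. We compare $\mu$ with three perturbations: a new heavy element, many new light elements, and the tilt used in [Ada26].

## 4 Technical overview

### 4.1 The coin pair

Fix an integer $k\ge1$, and let $n^*=k/\|\mu\|_2+k^2t$.

**Definition 4.1** (Admissible advice). An *advice* is a pair $(x,N)$, where $0\le x\le1$ and $N\ge2$ is an integer. We set
$$s=xN(N-1),\qquad \bar x=\Big(1+\frac1{100k}\Big)x.$$
The advice is *admissible* if $s\ge10^6k^2$.

Admissibility does not depend on $\mu$, and it implies $N\ge1000k$.

**Lemma 4.2.** *For every admissible advice, procedures $\mathsf{BaseCoin}$ and $\mathsf{PowerCoin}$ draw at most $2N$ samples per flip. On every $\mu$, their respective biases $h$ and $h'$ satisfy $h'=h\cdot(p/\bar x)^k$.*

**Lemma 4.3.** *If an advice satisfies $N\ge10^6n^*$ and $|x/p-1|\le1/(100k)$, then it is admissible and $hh'\ge0.9$.*

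### 4.2 Top-level algorithm

**Lemma 4.4.** *On every $\mu$, procedure $\mathsf{EstimatePivotal}(\mu,a,k)$ halts with probability $1$, its output is distributed as $p\cdot W_{a,k}$, and its expected sample complexity is $O(an^*)$.*

### 4.3 The lower bound

For an error law $W$, let $K(u)$ be the Kullback–Leibler divergence $\mathrm{KL}(P\,\|\,Q)$, where $P$ is the law of $\ln W$ and $Q$ is the law of $u+\ln W$. All logarithms are natural.

**Lemma 4.5.** *Let $A>0$ and $k\ge1$ be real numbers such that $K(u)\ge Ak|u|$ whenever $|u|\ge1/k$. Then the optimal cost of $W$ is at least $\frac A{12}(k/\|\mu\|_2+k^2t)$ on every $\mu$.*

## 5 Top-level algorithm

Every step and every coin flip below uses fresh samples and fresh randomness.

> **Algorithm 1:** $\mathsf{EstimatePivotal}(\mu,a,k)$
>
> *Output:* distributed as $p\cdot W_{a,k}$. *Complexity:* $O(an^*)$.
>
> For $N=2,4,8,\ldots$:
> 1. Draw $N$ samples, and let $x$ be their collision frequency.
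> 2. If $(x,N)$ is not admissible, go to the next round.
> 3. Flip $\mathsf{BaseCoin}$ and $\mathsf{PowerCoin}$ once each, with advice $(x,N)$. Unless both show heads, go to the next round.
> 4. Let $T\gets\mathsf{Wait}(\mathsf{BaseCoin},a)$ and $T'\gets\mathsf{Wait}(\mathsf{PowerCoin},a)$.
> 5. Return $\bar x\,(T/T')^{1/k}$.

*Proof of Lemma 4.4.* For the output law, condition on the history up to Step 4. Both coins have shown heads, so $h,h'>0$. By Lemmas 2.1 and 4.2, the output is distributed as
$$\bar x\left(\frac{G/h}{G'/h'}\right)^{1/k}=p\,(G/G')^{1/k}.$$
This law does not depend on the history.

For complexity, condition on reaching round $N$ and on its value of $x$. Steps 1–3 draw at most $5N$ samples. If the advice is admissible and $hh'>0$, then Step 4 contributes at most
$$hh'\cdot2N\left(\frac ah+\frac a{h'}\right)=2aN(h+h')\le4aN$$
samples in expectation. Otherwise it is not executed. Hence a round that is reached has expected cost at most $9aN$, whatever the quality of its advice.

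Let $N_0$ be the smallest power of two that is at least $10^6n^*$. For every $N\ge10^6n^*$, (2) gives
$$k^2\,\mathrm{Var}[U]/p^2\le5\cdot10^{-6}.\tag{3}$$
By Chebyshev's inequality, $|x/p-1|\le1/(100k)$ with probability at least $0.95$. By Lemma 4.3, each round with $N\ge N_0$ therefore terminates with probability greater than $3/4$. So the algorithm halts with probability $1$, and its expected cost is at most
$$9a\Big(2N_0+\sum_{\ell\ge1}4^{-\ell}2^\ell N_0\Big)=27aN_0=O(an^*).\qquad\square$$

*Proof of Corollary 1.2.* Take $k=\lceil8/\varepsilon\rceil$ and $a=\lceil\ln(1/\eta)\rceil$, and write the output as $X=pW$. By Markov's inequality,
$$\Pr[G\ge e^4G']\le\mathrm E\big[e^{(G-e^4G')/2}\big]=\left(\frac2{1+e^4/2}\right)^a\le14^{-a}.$$
Thus $|\ln W|\le\varepsilon/2$, except with probability at most $2\cdot14^{-a}\le\eta$. By symmetry $\mathrm E[\ln W]=0$, so $-\ln X$ is the required entropy estimate.

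For $|r|\le1$, let
$$\gamma_r=\mathrm E[W^r]=\frac{\Gamma(a+r/k)\,\Gamma(a-r/k)}{\Gamma(a)^2}=\prod_{j\ge a}\left(1-\frac{r^2}{j^2k^2}\right)^{-1}.$$
Then $X^r/\gamma_r$ is unbiased for $p^r$, and $0\le\ln\gamma_r\le3/k^2\le\varepsilon/20$. When $|\ln W|\le\varepsilon/2$, we get $|\ln(W^r/\gamma_r)|\le0.55\varepsilon\le\ln(1+\varepsilon)$. $\square$

## 6 The coin pair

**Removing a colliding pair.** For a non-negative function $f$ on histograms of size $n-2$, define a function on histograms of size $n$ by
$$(Rf)(y)=\sum_{i:\,y_i\ge2}\frac{y_i(y_i-1)}{n(n-1)}\,f(y-2e_i).$$
The following identity is a fixed-sample form of the Mecke equation [LP17].

**Lemma 6.1.** $\mathrm E_n[Rf]=p\cdot\mathrm E_{n-2}[f]$.

*Proof.* The value $Rf$ is an average over ordered pairs of distinct positions. Each term is the indicator that the pair collides, multiplied by $f$ of the other $n-2$ samples. The two factors are independent. $\square$

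**The weights.** Fix an admissible advice. For a histogram $y$ of size $n$, define
$$c=x(n-1),\qquad w_i=y_i-1-c,$$
$$D=\sum_iy_iw_i=S-xn(n-1),\qquad V=\sum_iy_iw_i^2.$$
Each occurrence of $i$ collides with $y_i-1$ other samples, while the advice predicts $c$. So $D$ is the total excess and $V$ is the sum of the squared excesses. Note that $c$ changes with the size of the histogram. Let
$$\rho(y)=\frac{k|D|}s+\kappa V,\qquad\kappa=\frac{20k^2}{s^2}.$$
For $0\le j\le k$ and $|y|=N+2j$, let
$$\Psi_j(y)=e^{-2(1-j/k)\rho(y)}\cdot\mathbf 1\big[S(y)\le(2+j/k)s\big]\in[0,1].\tag{4}$$

The next lemma is proved in Section 6.1.

**Lemma 6.2** (Technical lemma). *For every $0\le j<k$ and every histogram $y$ of size $N+2j+2$,*
$$(R\Psi_j)(y)\le\bar x\,\Psi_{j+1}(y).$$

Procedure $\mathsf{BaseCoin}$ draws a histogram $y$ of $N$ samples and returns heads with probability $\Psi_0(y)$. The second coin removes $k$ colliding pairs, one at a time.

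> **Algorithm 2:** $\mathsf{PowerCoin}$
>
> *Input:* an admissible advice $(x,N)$. *Complexity:* $N+2k$ samples.
> 1. Draw a histogram $y$ of $N+2k$ samples.
> 2. With probability $1-\Psi_k(y)$, return tails.
> 3. For $j=k-1,\ldots,0$: choose an element $i$ with probability
> $$\frac{y_i(y_i-1)}{|y|(|y|-1)}\cdot\frac{\Psi_j(y-2e_i)}{\bar x\,\Psi_{j+1}(y)}$$
> and set $y\gets y-2e_i$. With the remaining probability, return tails.
> 4. Return heads.

*Proof of Lemma 4.2.* Both coins draw at most $N+2k\le2N$ samples. Step 3 only visits histograms of positive weight, so its denominators are positive. By Lemma 6.2, its probabilities sum to at most $1$.

Along every sequence of removals, the weights telescope. Given the initial histogram $y$, the probability of heads is therefore $(R^k\Psi_0)(y)/\bar x^k$. Applying Lemma 6.1 $k$ times gives
$$h'=(p/\bar x)^k\,\mathrm E_N[\Psi_0]=(p/\bar x)^k\,h.\qquad\square$$

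*Proof of Lemma 4.3.* The advice is admissible since $s\ge0.99pN^2/2\ge10^6k^2$.

For histograms of size $N$ we have $D/s=(U-x)/x$. By (3),
$$\mathrm E_N\left[\frac{k|D|}s\right]\le\frac{k\sqrt{\mathrm{Var}[U]}+k|p-x|}x\le\frac{\sqrt{5\cdot10^{-6}}+0.01}{0.99}<0.0125.$$

Next, view $V$ as a sum over the $N$ positions. Given that a position holds the element $I$, the count $y_I-1$ is distributed as $\mathrm{Bin}(N-1,\mu(I))$. Hence
$$\mathrm E_N[V]\le N\Big((N-1)p+(N-1)^2\big(p^2t+(p-x)^2\big)\Big),$$
and so
$$\kappa\,\mathrm E_N[V]\le\frac{20k^2}{x^2}\left(\frac p{N(N-1)}+\frac{p^2t+(p-x)^2}N\right)<10^{-4}.$$

If $S>2s$, then $D>s$ and $\rho>1$. Thus $\Psi_0\ge1-2\rho$ on every histogram of size $N$, which gives $h\ge0.97$. Also $(p/\bar x)^k\ge e^{-0.02}>0.98$. Therefore $hh'\ge0.97^2\cdot0.98>0.9$. $\square$

### 6.1 Deferred proof of the technical lemma

*Proof of Lemma 6.2.* Let $n=|y|$, $\beta=2(1-j/k)\le2$ and $\theta=k/\sqrt s\le10^{-3}$. Unprimed quantities refer to $y$. We may assume that $(R\Psi_j)(y)>0$.

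**The indicator.** Some $z=y-2e_i$ satisfies $S(z)\le(2+j/k)s\le3s$. Since $z_i\le\sqrt{S(z)}+1$,
$$S(y)-S(z)=4z_i+2\le4\sqrt{3s}+6\le s/k.$$
So the indicator in $\Psi_{j+1}(y)$ equals $1$, and $S(y)\le3s$. Since $n\le N+2k\le1.002N$, we also have $c^2\le xn(n-1)\le4s$. Consequently, for every $i$ in the support of $y$,
$$0\le y_i-1\le2\sqrt s,\qquad0\le c\le2\sqrt s,\qquad|w_i|\le2\sqrt s.\tag{5}$$

**The effect of one removal.** Let $y_i\ge2$, and use primes for $y'=y-2e_i$. Directly from the definition,
$$D-D'=(4y_i-6)-x(4n-6)=4w_i-2(1-x).$$
By convexity of the absolute value, $|D|-|D'|\le4\,\mathrm{sgn}(D)\,w_i+2$.

Since $c'=c-2x$, the number $w'_\ell-2x$ equals $w_\ell$ for $\ell\ne i$, and equals $w_i-2$ for $\ell=i$. Evaluating $\sum_\ell y'_\ell(w'_\ell-2x)^2$ in two ways gives
$$V'-4xD'+4x^2(n-2)=V-2w_i^2-4(y_i-2)(w_i-1).$$
Substitute $y_i-2=w_i-1+c$ and the formula for $D'$, and use $x^2(n-2)\le c$:
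$$\begin{aligned}V-V'&=2w_i^2+4(w_i-1)^2+4c(w_i-1)-4xD'+4x^2(n-2)\\&\le6w_i^2+(4c+16x-8)w_i+4+4|D|.\end{aligned}$$
Combining the two bounds,
$$\rho(y)-\rho(y')\le\lambda w_i+6\kappa w_i^2+\zeta,\tag{6}$$
where
$$\lambda=\frac{4k\,\mathrm{sgn}(D)}s+\kappa(4c+16x-8),\qquad\zeta=\frac{2k}s+4\kappa+4\kappa|D|.$$
Neither $\lambda$ nor $\zeta$ depends on $i$. This is what allows cancellation when we average the linear term.

**Averaging over removals.** We have $\kappa\sqrt s=20\theta k/s\le0.02k/s$ and $|4c+16x-8|\le9\sqrt s$. By (5),
$$|\lambda|+6\kappa|w_i|\le(4+0.18+0.24)\,k/s\le5k/s.$$
Let $u_i=\beta(\lambda w_i+6\kappa w_i^2)$. Then $|u_i|\le10k|w_i|/s\le20\theta\le1$, and $u_i^2\le5\kappa w_i^2$. Hence
$$e^{u_i}\le1+u_i+u_i^2\le1+\beta\lambda w_i+17\kappa w_i^2.$$
Since $y_i-1=w_i+c$, and by (5),
$$\sum_iy_i(y_i-1)w_i=V+cD,\qquad\sum_iy_i(y_i-1)w_i^2\le2\sqrt s\,V.$$
Using $S=xn(n-1)+D$ and $xn(n-1)\ge s$, we obtain
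$$\begin{aligned}\frac{\sum_iy_i(y_i-1)e^{u_i}}{xn(n-1)}&\le1+\frac{|D|}s+\frac{10k}{s^2}\big(V+2\sqrt s\,|D|\big)+\frac{34\kappa V}{\sqrt s}\\&=1+(1+20\theta)\frac{|D|}s+\Big(\frac12+34\theta\Big)\frac{\kappa V}k\\&\le1+\frac{1.02\,\rho}k.\end{aligned}\tag{7}$$
The remaining term satisfies
$$\beta\zeta\le\frac{4\theta^2}k+\frac{160\theta^4}{k^2}+160\theta^2\frac{|D|}s\le\frac{0.001(1+\rho)}k.\tag{8}$$
By (6), (7) and (8),
$$(R\Psi_j)(y)\le x\,e^{-\beta\rho+\beta\zeta}\Big(1+\frac{1.02\rho}k\Big)\le x\,e^{0.001/k}\,e^{-(\beta-2/k)\rho}\le\bar x\,\Psi_{j+1}(y).\qquad\square$$

## 7 Higher-order norms

Here we prove the upper bound of Theorem 1.5. In this section, implicit constants depend only on $d$, and
$$p=\|\mu\|_d^d,\qquad t=t_{\mu,d},\qquad n^*=k/\|\mu\|_d+k^2t.$$
Write $(v)_r=v(v-1)\cdots(v-r+1)$. We replace the definitions of Section 6 by
$$S=\sum_i(y_i)_d,\qquad c=x(n-1)_{d-1},\qquad w_i=(y_i-1)_{d-1}-c,$$
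$$s=x(N)_d,\qquad\kappa=\frac{5d^2k^2}{s^2},\qquad(Rf)(y)=\sum_{i:\,y_i\ge d}\frac{(y_i)_d}{(n)_d}f(y-de_i).$$
As before, $D=\sum_iy_iw_i=S-x(n)_d$, $V=\sum_iy_iw_i^2$ and $\rho=k|D|/s+\kappa V$. The weight $\Psi_j$ is given by (4) on histograms of size $N+dj$.

Let $m=s^{1/d}\le N$ and $\theta=k/m$. An advice with $N\ge d$ and $x>0$ is admissible if $\theta\le\theta_d$, for a sufficiently small constant $\theta_d$. Algorithm 2 now removes $d$-tuples, and Algorithm 1 uses $U=S/(N)_d$ and skips rounds with $N<d$. The proofs of Lemmas 6.1, 4.2 and 4.4 carry over once we establish Lemma 6.2, inequality (3) and Lemma 4.3, with $10^6n^*$ replaced by $C_dn^*$.

**The technical lemma.** Assume that $(R\Psi_j)(y)>0$. Some $z=y-de_i$ has $S(z)\le(2+j/k)s$, so all counts are $O(m)$ and $S(y)-S(z)=O(m^{d-1})\le s/k$. Thus the indicator in $\Psi_{j+1}(y)$ is $1$. Since $m\le n=O(N)$, we have $xn^{d-r}=O(m^{d-r})$ for $0\le r\le d$. In particular, $c$ and all $w_i$ are $O(m^{d-1})$.

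The polynomials $(v)_d-(v-d)_d$ and $d^2(v-1)_{d-1}$ have the same leading term. Applying this at $v=y_i$ and at $v=n$ gives, for $y'=y-de_i$,
$$D-D'=d^2w_i+O(m^{d-2}).$$
Let $\delta=c-c'$ and $g=(y_i-1)_{d-1}-(y_i-d-1)_{d-1}$. Then $\delta=O(m^{d-2})$ and $\delta n=O(m^{d-1})$. Comparing leading terms again,
$$(y_i-d)\,g=d(d-1)(w_i+c)+O(m^{d-2}).$$
Evaluating $\sum_\ell y'_\ell(w'_\ell-\delta)^2$ in two ways gives
$$V'-2\delta D'+\delta^2(n-d)=V-y_iw_i^2+(y_i-d)(w_i-g)^2.$$
Therefore
$$\begin{aligned}V-V'&\le dw_i^2+2(y_i-d)g\,w_i+2|\delta D'|+\delta^2n\\&\le2d^2w_i^2+2d(d-1)c\,w_i+O\big(m^{2d-3}+m^{d-2}|D|\big).\end{aligned}$$
So $\rho(y)-\rho(y')\le\lambda w_i+2d^2\kappa w_i^2+\zeta$, where
$$\lambda=\frac{d^2k\,\mathrm{sgn}(D)}s+2d(d-1)\kappa c,\qquad\zeta=O\left(\frac{\theta^2(1+\rho)}k\right)$$
do not depend on $i$. This gives (8) when $\theta_d$ is small.

Since $\kappa m^{d-1}=O(\theta k/s)$, we have $|\lambda|+2d^2\kappa|w_i|\le\frac54d^2k/s$. Thus $u_i=\beta(\lambda w_i+2d^2\kappa w_i^2)$ is $O(\theta)$, and $e^{u_i}\le1+\beta\lambda w_i+O(\kappa w_i^2)$. Moreover, $\sum_i(y_i)_dw_i=V+cD$ and $\sum_i(y_i)_dw_i^2=O(m^{d-1}V)$. Hence
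$$\frac{\sum_i(y_i)_d\,e^{u_i}}{x(n)_d}\le1+(1+O(\theta))\frac{|D|}s+\Big(\frac12+O(\theta)\Big)\frac{\kappa V}k.$$
This gives (7) when $\theta_d$ is small, and Lemma 6.2 follows as before.

**Good advice.** Let $N\ge C_dn^*$. For the $d$-way collision kernel, $\sigma_1^2=p^2t$, and for $2\le r\le d$,
$$\sigma_r^2\le\|\mu\|_{2d-r}^{2d-r}\le p^2\|\mu\|_d^{-r}.$$
By Hoeffding's formula,
$$\frac{\mathrm{Var}[U]}{p^2}=O\left(\frac tN+\frac1{N^2\|\mu\|_d^2}\right)=O\left(\frac1{C_dk^2}\right).$$
This gives (3) when $C_d$ is large.

Suppose also that $|x/p-1|\le1/(100k)$. Then $m=\Omega(C_dk)$, so the advice is admissible. Let $I\sim\mu$, let $B\sim\mathrm{Bin}(N-1,\mu(I))$ given $I$, and let $U'=(B)_{d-1}/(N-1)_{d-1}$. Summing over positions gives
$$\mathrm E_N[V]/s^2=\mathrm E[(U'-x)^2]/(Nx^2).$$
Given $I$, the U-statistic $U'$ has mean $\mu(I)^{d-1}$ and variance $O\big(\sum_{r=1}^{d-1}N^{-r}\mu(I)^{2d-2-r}\big)$. Averaging over $I$,
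$$\kappa\,\mathrm E_N[V]=O(k^2)\cdot\left(\frac{t+(x/p-1)^2}N+\sum_{r=1}^{d-1}\frac1{(N\|\mu\|_d)^{r+1}}\right)=O(1/C_d).$$
This is below $10^{-4}$ when $C_d$ is large. The rest of the proof of Lemma 4.3 is unchanged. $\square$

## 8 Tools for the lower bound

The first tool is the standard information inequality for sequential procedures, which goes back to Wald [Wal47]. Let $M$ be the number of samples drawn, and let $p_\nu$ be the value of $p$ for a distribution $\nu$.

**Lemma 8.1.** *For every pivotal estimator and all $\mu,\nu$ with $0<\mathrm{KL}(\mu\|\nu)<\infty$,*
$$K(\ln(p_\nu/p))\le\mathrm E_\mu[M]\cdot\mathrm{KL}(\mu\|\nu).$$

*Proof.* The left side is the divergence between the output laws on $\mu$ and on $\nu$. Abort the estimator if it requests more than $n$ samples. By the chain rule, the two transcripts have divergence $\mathrm E_\mu[\min\{M,n\}]\cdot\mathrm{KL}(\mu\|\nu)$. By data processing, this bounds the divergence of the truncated outputs. These converge in total variation to the true outputs as $n\to\infty$, and divergence is lower semicontinuous. $\square$

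**Lemma 8.2.** *For the law $W_{a,k}$, we have $K(u)\ge\frac a7k|u|$ whenever $|u|\ge1/k$.*

*Proof.* The variable $Z=\ln(G/G')$ has density proportional to $\cosh(z/2)^{-2a}$. Let $v=ku$. By the symmetry of $Z$,
$$K(u)=a\,\mathrm E\left[\ln\frac{\cosh\frac{Z-v}2\cosh\frac{Z+v}2}{\cosh^2(Z/2)}\right]=a\,\mathrm E\left[\ln\left(1+\frac{\sinh^2(v/2)}{\cosh^2(Z/2)}\right)\right].$$
By concavity of the logarithm, this is at least $2a\,\mathrm E[\cosh^{-2}(Z/2)]\,\ln\cosh(v/2)$.

We have $\cosh^{-2}(Z/2)=4B(1-B)$ for $B=G/(G+G')\sim\mathrm{Beta}(a,a)$, so the expectation is $2a/(2a+1)\ge2/3$. For $|v|\ge1$, convexity gives $\ln\cosh(v/2)\ge|v|\ln\cosh(1/2)\ge0.12|v|$. Hence $K(u)\ge0.16\,a|v|$. $\square$

**Lemma 8.3.** *Suppose that $\ln W$ has a log-concave density and $\Pr[|W-1|\le\varepsilon]\ge1-\eta$, where $0<\varepsilon,\eta\le1/3$. Then $K(u)\ge\frac{\ln(1/\eta)}5\cdot\frac{|u|}{3\varepsilon}$ whenever $|u|\ge3\varepsilon$.*

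*Proof.* The interval $[\ln(1-\varepsilon),\ln(1+\varepsilon)]$ is shorter than $3\varepsilon$. It contains $\ln W$ with probability at least $1-\eta$, so it contains each of $\ln W\pm3\varepsilon$ with probability at most $\eta$. By data processing,
$$K(\pm3\varepsilon)\ge(1-2\eta)\ln\frac{1-\eta}\eta\ge\frac15\ln\frac1\eta.$$
If $\phi$ is the density, then $K(u)=\mathrm E[\ln\phi(\ln W)-\ln\phi(\ln W-u)]$. This function is convex in $u$ and vanishes at $0$, which gives the claim. $\square$

## 9 An $\Omega(a(k/\|\mu\|_2+k^2t_\mu))$ lower-bound

*Proof of Lemma 4.5.* We prove the lemma for every order $d\ge2$, with $p$ and $t$ as in Section 7 and $\|\mu\|_d$ in place of $\|\mu\|_2$. Each case applies Lemma 8.1 to one distribution $\nu$.

**A new heavy element.** Suppose that $\|\mu\|_d\le1/4$, and let $\delta=2\|\mu\|_d\le1/2$. Let $\nu$ consist of $(1-\delta)\mu$ and one new element of mass $\delta$. Then $p_\nu\ge\delta^d\ge4p$, and $\mathrm{KL}(\mu\|\nu)=-\ln(1-\delta)\le4\|\mu\|_d$. Since $\ln4\ge1\ge1/k$,
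$$\mathrm E_\mu[M]\ge\frac{Ak}{4\|\mu\|_d}.\tag{9}$$

**Many new light elements.** Suppose that $\|\mu\|_d>1/4$. Let $\nu$ consist of $\mu/2$ and of mass $1/2$ spread uniformly over new elements. With sufficiently many of them, $p_\nu\le p/3$. Here $\mathrm{KL}(\mu\|\nu)=\ln2$, so $\mathrm E_\mu[M]\ge Ak$, and (9) holds again.

**A tilt.** If $t<2/k$, then (9) already gives $\mathrm E_\mu[M]\ge Ak/4\ge Ak^2t/8$. Otherwise, following [Ada26] for $d=2$, let
$$\xi_i=\frac{\mu(i)^{d-1}}p-1,\qquad\nu(i)=\mu(i)\Big(1+\frac{\xi_i}{kt}\Big).$$
Under $\mu$, the variable $\xi$ has mean $0$ and second moment $t$. Also $\xi_i/(kt)\ge-1/2$, so $\nu$ is a distribution. By Bernoulli's inequality,
$$p_\nu\ge p\Big(1+\frac d{kt}\,\mathrm E_\mu[(1+\xi)\xi]\Big)=p\Big(1+\frac dk\Big)\ge p\,e^{1/k}.$$
Since $-\ln(1+v)\le-v+v^2$ for $v\ge-1/2$, we have $\mathrm{KL}(\mu\|\nu)\le1/(k^2t)$. Thus $\mathrm E_\mu[M]\ge Ak^2t$.

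In all cases, $Ak/\|\mu\|_d\le4\,\mathrm E_\mu[M]$ and $Ak^2t\le8\,\mathrm E_\mu[M]$. Adding these completes the proof. $\square$

With Lemma 8.2, this proves the lower bound in Theorem 1.5 and, together with Theorem 1.1, the first part of Theorem 1.3. The second part follows from Lemma 8.3, taking $k=1/(3\varepsilon)$ and $A=\frac15\ln(1/\eta)$.

## 10 Lower bounds for light-tailed errors

*Proof of Theorem 1.4.* We return to $d=2$.

**Huber's law.** For the upper bound, apply $\mathsf{Wait}$ to the coin that compares two fresh samples, and return $b$ divided by the result. By Lemma 2.1, this has the required law and costs $2a/p$ samples.

For the lower bound, comparing two Gamma densities gives $K(u)=a(e^u-1-u)$. In both cases below, $\nu$ consists of $\mu/2$ and of mass $1/2$ on new elements, so $\mathrm{KL}(\mu\|\nu)=\ln2<1$.

- If $p\le1/16$, use one new element. Then $e^u=p_\nu/p\ge1/(4p)\ge4$, so $K(u)\ge ae^u/3\ge a/(12p)$.
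- If $p>1/16$, use enough new elements that $p_\nu\le p/3$. Then $u\le-1$, so $K(u)\ge a/e\ge a/(48p)$.

By Lemma 8.1, $\mathrm E_\mu[M]\ge a/(48p)$.

**Positive moments.** We use the finite-history argument familiar from Bernoulli factories [KO94], which also appears in [YLC+26]. Run a pivotal estimator on the point mass at an element $o$. There are $n$ and $w,\gamma>0$ such that, with probability at least $\gamma$, it halts within $n$ samples and outputs at least $w$.

For $0<\delta<1$, let $\nu$ give mass $\delta$ to $o$ and spread the rest uniformly over at least $\delta^{-2}$ new elements. Then $p_\nu\le2\delta^2$. The first $n$ samples from $\nu$ all equal $o$ with probability $\delta^n$. Hence the error law $W$ satisfies
$$\Pr\big[W\ge w/(2\delta^2)\big]\ge\gamma\delta^n.$$
The law of $W$ does not depend on $\delta$. Letting $\delta\to0$ shows that $\mathrm E[W^r]=\infty$ for every $r>n/2$. $\square$
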